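# Rigidity of right Bregman proximal gradient, with application to multiplicative updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right Bregman proximal gradient (R-BPG) method minimizes a convex composite objective whose differentiable part is relatively smooth in mirror coordinates. For the Poisson likelihood and the weighted negative entropy, an energy inequality gives it a $\mathcal O(1/k)$ rate. We ask which potentials make this inequality true on all convex problems. In dimension at least two, we prove that they are exactly the sums of a quadratic and a negative entropy, up to affine transformations. Under a mild nondegeneracy condition, no other potential admits any energy of the same form. The same potentials are the only ones whose convex mirror-smooth functions coincide with the left Bregman–Moreau envelopes of convex functions. For these potentials we obtain the rate for every such data term and every convex regularizer, and we prove convergence of the iterates under mild conditions. Finally, we show that with the von Neumann entropy on $2\times2$ matrices, R-BPG can converge to a non-optimal point of a convex problem.

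## 1. Introduction

In a Poisson inverse problem, an image $x\in\mathbb R^n_+$ is estimated from counts $y\sim\mathcal P(Ax)$ by minimizing $\Phi=f+g$, where $g$ is a convex regularizer and
$$f(x)=\sum_j\big[(Ax)_j-y_j\log (Ax)_j\big].$$
For $g=0$ the classical method is the multiplicative update $x^{(k+1)}=(x^{(k)}/s)\odot A^\top(y/Ax^{(k)})$, with $s=A^\top\mathbf 1$. Modrzyk, Bretin and Maxim [13] recently identified it as an instance of a general scheme. Given a Legendre potential $\varphi$ with Bregman divergence $D_\varphi$, their R-BPG method reads
$$z^{(k)}=x^{(k)}-\tau\big[\nabla^2\varphi(x^{(k)})\big]^{-1}\nabla f(x^{(k)}),\qquad x^{(k+1)}\in\operatorname*{arg\,min}_u\big\{\tau g(u)+D_\varphi(z^{(k)}\parallel u)\big\}.\tag{1.1}$$
They assume that $f$ and $g$ are convex and that $f$ is *mirror-smooth*, meaning that $f\circ\nabla\varphi^*$ is smooth relative to $\varphi^*$.

Convexity and smoothness are thus imposed in two different coordinate systems. For a general potential, [13] proves that the objective decreases and leaves rates and convergence of the iterates open. For the Poisson likelihood with $\varphi(x)=\sum_i s_i(x_i\log x_i-x_i)$ and $\tau=1$, the proof of [13, theorem 4.12] establishes an inequality that can be written
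$$\tau\big(\Phi(x^{(k+1)})-\Phi(x^\star)\big)\le D_\varphi(z^\star\parallel z^{(k)})-D_\varphi(z^\star\parallel z^{(k+1)}).\tag{1.2}$$
Here $z^\star$ is the image of a solution $x^\star$ under the first half of (1.1). The $\mathcal O(1/k)$ rate follows by summation.

That proof uses the explicit form of the likelihood. For the standard Bregman proximal gradient method, the analogous inequality holds for every Legendre potential [2]. It is therefore natural to ask whether (1.2) is a property of the likelihood, of the entropy, or of the algorithm.

We show that it is a property of the entropy. We call *Poisson–Gaussian* a potential that is, up to affine transformations, the sum of a negative entropy and a quadratic. Our results are the following.

- For $n\ge2$, inequality (1.2) holds on all convex mirror-smooth problems **if and only if** $\varphi$ is Poisson–Gaussian. For any other nondegenerate potential, $D_\varphi$ cannot be replaced in (1.2) by any differentiable function of the same two points (theorem 4.7).
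- Moreau's theorem states that the convex functions with $1$-Lipschitz gradient are the Moreau envelopes of convex functions. Its mirror-smooth analogue holds for the Poisson–Gaussian potentials and for no others (theorem 4.7).
- For these potentials, the rate holds for every convex mirror-smooth $f$ and every convex $g$, and the iterates converge under mild conditions (theorem 3.4).
- No general convergence theorem is possible under the assumptions of [13]. With the von Neumann entropy, R-BPG can converge to a point that is not a minimizer (theorem 5.2).

**Table 1.** Known results (first row) and results of this paper (other rows).

| Potential | Data term | Inequality (1.2) | Behavior of R-BPG |
|---|---|---|---|
| Weighted entropy [13] | Poisson likelihood | holds | $\mathcal O(1/k)$ |
| Poisson–Gaussian | convex, mirror-smooth | holds | $\mathcal O(1/k)$, iterates converge under mild conditions |
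| Any other, $n\ge2$ | convex, mirror-smooth | fails on some problem | – |
| von Neumann entropy | convex, mirror-smooth | fails on some problem | may converge to a non-minimizer |

Mirror smoothness appears in the work of Léger and Aubin-Frankowski on natural gradient descent [10]. Their rates require $f\circ\nabla\varphi^*$ to be convex, which fails for the Poisson likelihood. Mirror smoothness of exponential-family likelihoods is studied in [9]. Rates for unregularized multiplicative updates are proved in [1, 19, 20], and Chu and Li [6] treat log-homogeneous objectives through mirror descent.

The two halves of our proof of (1.2) are versions of the three-point and four-point properties of Csiszár and Tusnády [7]. These were extended to jointly convex divergences in [8, 5], where the objective is given from the start as a jointly convex function of two variables. Here that structure is a conclusion. Envelope representations of Bregman type are studied in [17, 18], with the convexity of the envelope considered mainly in mirror coordinates. Exponential families with an affine variance function were classified by Letac [11], and lemma 4.6 is the counterpart of that result for Legendre potentials. Muramatsu [14] showed earlier that another Hessian-preconditioned method, affine scaling, can fail on the semidefinite cone.

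### 1.1 Outline of the paper

Section 2 states the assumptions and collects some identities. Section 3 proves the convergence results for Poisson–Gaussian potentials and applies them to multiplicative updates. Section 4 proves the characterization. Section 5 constructs the counterexample, with one estimate deferred to appendix A. Section 6 discusses what remains open.

## 2. Right Bregman proximal gradient methods

### 2.1 Problem setting and assumptions

**Assumption 2.1 (Potential).** The function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is of Legendre type and is $\mathcal C^4$ on $\Omega=\operatorname{int}\operatorname{dom}\varphi$, with $\nabla^2\varphi\succ0$.

This assumption is in force throughout. We write
$$H=\nabla^2\varphi,\qquad V=H^{-1},\qquad D(w\parallel x)=\varphi(w)-\varphi(x)-\langle\nabla\varphi(x),w-x\rangle .$$
The map $\nabla\varphi$ is a bijection from $\Omega$ onto $\Omega^*=\operatorname{int}\operatorname{dom}\varphi^*$, with inverse $\nabla\varphi^*$ [16, theorem 26.5]. A convex function defined on $\Omega$ is identified with its lower semicontinuous (lsc) extension. The indicator function of a set $K$ is $\iota_K$.

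**Definition 2.2 (Admissible problem).** A triple $(f,g,\tau)$ is *admissible* if:

- $f$ is convex and differentiable on $\Omega$, and $L\varphi^*-f\circ\nabla\varphi^*$ is convex on $\Omega^*$ for some $L>0$ with $0<\tau\le1/L$;
- the point $Z(x)=x-\tau V(x)\nabla f(x)$ belongs to $\Omega$ for every $x\in\Omega$;
- $g$ is proper, lsc and convex, and $\operatorname{dom}g\cap\Omega\neq\emptyset$.

A *step* from $x\in\Omega$ is a minimizer $x^+$ of $\tau g+D(Z(x)\parallel\cdot)$ over $\Omega$. A *run* is a sequence $(x^{(k)})_{k\ge0}$ of successive steps, and we set $z^{(k)}=Z(x^{(k)})$.

This covers assumptions 4.1–4.3 of [13]. As in appendix B of that paper, $g$ may contain constraints. The triples $(f,g,\tau)$ and $(\tau f,\tau g,1)$ have the same steps, so **we take $\tau=1$ in all proofs**.

### 2.2 Basic identities

We denote by $V'(x)[v]$ and $V''(x)[v,v]$ the directional derivatives of $V$. The first-order approximation of $V$ at $x$ is
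$$\Lambda(x,w)=V(x)+V'(x)[w-x].$$
Direct differentiation gives
$$\nabla_xD(w\parallel x)=H(x)(x-w),\qquad\nabla^2_xD(w\parallel x)=H(x)\Lambda(x,w)H(x).\tag{2.1}$$
Since $V\circ\nabla\varphi^*=\nabla^2\varphi^*$, the symmetry of $\nabla^3\varphi^*$ gives
$$V'(x)[V(x)a]\,b=V'(x)[V(x)b]\,a\qquad(a,b\in\mathbb R^n).\tag{2.2}$$

**Lemma 2.3 (Mirror representation).** *Let $f$ be differentiable on $\Omega$, let $\tau=1$, and set $\psi=\varphi^*-f\circ\nabla\varphi^*$ and $\eta=\nabla\varphi(x)$. Then $\nabla\psi(\eta)=Z(x)$. If $f$ is $\mathcal C^2$ near $x$, then*
$$\nabla^2\psi(\eta)=Z'(x)V(x)=\Lambda(x,Z(x))-V(x)\nabla^2f(x)V(x).\tag{2.3}$$
*If $(f,g,1)$ is admissible, then*
$$f(v)\le f(u)+D(Z(u)\parallel v)-D(Z(u)\parallel u)\qquad(u,v\in\Omega),\tag{2.4}$$
*and every step satisfies*
$$\Phi(x^+)\le\Phi(x),\qquad H(x^+)\big(Z(x)-x^+\big)\in\partial g(x^+).\tag{2.5}$$

*Proof.* The formula for $\nabla\psi$ is the chain rule. By (2.2) we have $V'[Va]\nabla f=V'[V\nabla f]a$, and differentiating $Z$ in the direction $Va$ then gives (2.3).

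Since $D(w\parallel x)=\varphi(w)+\varphi^*(\eta)-\langle w,\eta\rangle$, inequality (2.4) is the gradient inequality for the convex function $\psi$ at $\nabla\varphi(u)$. Taking $(u,v)=(x,x^+)$ in (2.4) and using the minimality of $x^+$ gives the decrease of $\Phi$, as in [13, proposition 4.7]. The inclusion is the optimality condition at the interior point $x^+$. ∎

## 3. Convergence analysis for Poisson–Gaussian potentials

**Definition 3.1.** A potential is *Poisson–Gaussian* if, after an invertible affine change of variables and the addition of an affine function, it equals
$$\varphi(x)=\sum_{i\le d}(x_i\log x_i-x_i)+\frac12\sum_{i>d}x_i^2\tag{3.1}$$
for some $0\le d\le n$.

These two operations preserve divergences, admissibility and steps. We therefore work with (3.1) in this section. The weighted entropy reduces to it through $x_i\mapsto s_ix_i$.

### 3.1 The energy inequality

The analysis rests on one identity.

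**Lemma 3.2 (Minimum identity).** *Let $\varphi$ be Poisson–Gaussian, let $x,z,w\in\Omega$, and set $c=H(x)(x-z)$. Then*
$$\min_{v\in\Omega}\big\{D(w\parallel v)-\langle c,v-x\rangle\big\}=D(w\parallel x)-D(w\parallel z).\tag{3.2}$$

*Proof.* By separability we may assume $n=1$. For the entropy, $c=1-z/x$ and the function to minimize is
$$w\log(w/v)-w+x-z+(z/x)v.$$
Its minimum is attained at $v=wx/z$ and equals $w\log(z/x)+x-z$, which is the right-hand side. For the quadratic, $c=x-z$, the minimum is attained at $v=w+c$, and both sides equal $-c(w-x)-c^2/2$. ∎

The gradient step uses the inequality "$\le$" in (3.2), and the proximal step uses "$\ge$".

**Proposition 3.3 (Energy inequality).** *Let $\varphi$ be Poisson–Gaussian and $(f,g,\tau)$ admissible. For every $u\in\Omega$ and every step $x^+$ from $x$,*
$$\tau\big(\Phi(x^+)-\Phi(u)\big)\le D(Z(u)\parallel Z(x))-D(Z(u)\parallel Z(x^+)).\tag{3.3}$$

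*Proof.* Let $w=Z(u)$. For any $x,v\in\Omega$, the convexity of $f$ and (2.4) give
$$f(x)+\langle\nabla f(x),v-x\rangle\le f(u)+D(w\parallel v)-D(w\parallel u).$$
We have $\nabla f(x)=H(x)(x-Z(x))$. Minimizing over $v$ with lemma 3.2 yields
$$f(x)-f(u)\le D(w\parallel x)-D(w\parallel Z(x))-D(w\parallel u)\qquad(x\in\Omega).\tag{3.4}$$

Now let $c=H(x^+)(x^+-Z(x))$, so that $-c\in\partial g(x^+)$ by (2.5). Apply lemma 3.2 to the points $x^+$, $Z(x)$, $w$, and bound the minimum by the value at $v=u$. This gives
$$g(x^+)-g(u)\le\langle c,u-x^+\rangle\le D(w\parallel u)-D(w\parallel x^+)+D(w\parallel Z(x)).$$
Adding (3.4), written at $x^+$, gives (3.3). ∎

### 3.2 Convergence rate and convergence of the iterates

The minimizers may lie on the boundary of $\Omega$, where $f$ need not be differentiable.

**Theorem 3.4.** *Let $\varphi$ be given by (3.1), and consider a run on an admissible problem.*

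1. *For every $u\in\Omega$ and $k\ge1$,*
$$\Phi(x^{(k)})-\Phi(u)\le\frac{D(Z(u)\parallel z^{(0)})}{\tau k}.$$
*In particular, $\Phi(x^{(k)})\to\inf_{\overline\Omega}\Phi$.*

2. *If $x^\star$ minimizes $\Phi$ on $\overline\Omega$, there is $z^\star\in\overline\Omega$, a cluster point of $Z(u)$ as $u\to x^\star$, such that*
$$\Phi(x^{(k)})-\Phi(x^\star)\le\frac{D(z^\star\parallel z^{(0)})}{\tau k}\qquad(k\ge1).$$

3. *Suppose that $\Phi$ has bounded sublevel sets, and that for some $\kappa>0$ we have $z^{(k)}_i\ge\kappa x^{(k)}_i$ for all $k$ and all $i\le d$. Then $x^{(k)}$ converges to a minimizer. The condition involving $\kappa$ always holds when $\tau<1/L$.*

*Proof.* Point 1 follows by summing (3.3) and using the monotonicity of $\Phi(x^{(k)})$. The infima of $\Phi$ over $\Omega$ and $\overline\Omega$ agree, because $\Phi$ is convex and finite at some point of $\Omega$.

We next show that $Z$ is bounded on every bounded set $C\subset\Omega$ on which $f$ is bounded above. Let $u\in C$, $\eta=\nabla\varphi(u)$ and $\|h\|=1$. Since $\Omega^*=\mathbb R^n$, we may set $v=\nabla\varphi^*(\eta+h)$. The convexity of $\psi$ and of $\varphi^*$ gives
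$$\langle Z(u),h\rangle\le\psi(\eta+h)-\psi(\eta)\le\langle v,h\rangle+f(u)-f(v).$$
The coordinates of $v$ are $u_ie^{h_i}$ or $u_i+h_i$, so $v$ stays bounded. A convex function is bounded below on bounded sets, which proves the claim.

For point 2, fix $\bar u\in\Omega\cap\operatorname{dom}g$ and let $u_t=(1-t)x^\star+t\bar u$ for $t\in(0,1]$. By convexity, $f(u_t)$ is bounded above and $\limsup_{t\to0}\Phi(u_t)\le\Phi(x^\star)$. Hence $Z(u_t)$ has a cluster point $z^\star$ as $t\to0$. We pass to the limit in point 1, using the continuity of $\varphi$ on $\overline\Omega$.

For point 3, the sequence $(x^{(k)})$ is bounded. So $f(x^{(k)})=\Phi(x^{(k)})-g(x^{(k)})$ is bounded above, and $(z^{(k)})$ is bounded. Let $z^{(k_j)}\to\bar z$. Taking $u=x^{(k_j)}$ with $k_j>k$ in (3.3) gives
$$D(z^{(k_j)}\parallel z^{(k+1)})\le D(z^{(k_j)}\parallel z^{(k)}).$$
Letting $j\to\infty$ shows that $D(\bar z\parallel z^{(k)})$ is nonincreasing in $k$. It tends to zero along $(k_j)$, so $z^{(k)}\to\bar z$.

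Extend $D$ to $\overline\Omega\times\overline\Omega$ with the usual conventions for the Kullback–Leibler divergence. It is then jointly convex and lsc. Passing to the limit in the definition of a step, every cluster point of $(x^{(k)})$ minimizes $g+D(\bar z\parallel\cdot)$ on $\overline\Omega$. The $i$-th term of $D(\bar z\parallel\cdot)$ is strictly convex when $i>d$ or $\bar z_i>0$, so all cluster points agree in these coordinates. In the remaining coordinates, $x_i^{(k)}\le z_i^{(k)}/\kappa\to0$. Thus $x^{(k)}$ converges, and its limit is a minimizer by point 1.

Finally, suppose $L<1=\tau$. The function $\psi_L=\varphi^*-L^{-1}f\circ\nabla\varphi^*$ is convex. For $i\le d$ it stays bounded above as $\eta_i\to-\infty$ with the other coordinates fixed, so $\partial_i\psi_L\ge0$. Since $Z(x)=(1-L)x+L\nabla\psi_L(\eta)$, we can take $\kappa=1-L$. ∎

### 3.3 Application to multiplicative updates

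**Corollary 3.5.** *Let $s\in\mathbb R^n_{++}$. Let $\mathcal L$ be concave and differentiable on $\mathbb R^n_{++}$, with $\nabla\mathcal L>0$ and with $\eta\mapsto\mathcal L(e^\eta)$ convex. Let $g$ be proper, lsc, convex and bounded below, with a domain that meets $\mathbb R^n_{++}$. Suppose that $\Phi(x)=\langle s,x\rangle-\mathcal L(x)+g(x)$ has bounded sublevel sets on $\mathbb R^n_+$. With $\varphi(x)=\sum_is_i(x_i\log x_i-x_i)$, the updates*
$$x^{(k+1)}=\operatorname*{arg\,min}_{u\in\mathbb R^n_{++}}\Big\{g(u)+D_\varphi\Big(\frac{x^{(k)}}s\odot\nabla\mathcal L(x^{(k)})\ \Big\|\ u\Big)\Big\}$$
*are well defined from any $x^{(0)}\in\mathbb R^n_{++}$, and $\Phi(x^{(k)})-\min\Phi=\mathcal O(1/k)$. If each $\partial_i\mathcal L$ is bounded away from zero on bounded sets, then $x^{(k)}$ converges to a minimizer.*

*Proof.* For $f=\langle s,\cdot\rangle-\mathcal L$ we have $\psi(\eta)=\mathcal L(e^{\eta/s})$ and $Z(x)=(x/s)\odot\nabla\mathcal L(x)$. Hence $(f,g,1)$ is admissible. The proximal objective is strictly convex and its sublevel sets are compact in $\mathbb R^n_{++}$, so steps exist and are unique. Theorem 3.4 applies. ∎

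All the hypotheses on $\mathcal L$ hold for $\mathcal L(x)=\sum_jy_j\log(Ax+b)_j$ with $A,b,y\ge0$, provided that $A$ has no zero row and each column has a positive entry in a row where $y_j>0$. This covers the background term and the zero counts that occur in the experiments of [13] but not in its theorem. It also gives convergence of the iterates for the $\ell_1$, Tikhonov and total variation penalties, which appendix B of [13] excludes.

The rate also holds for $\mathcal L=\log P$, where $P$ is a log-concave polynomial with nonnegative coefficients that depends on every variable. This includes regularized D-optimal design.

## 4. Characterization of Poisson–Gaussian potentials

We now prove the converse of proposition 3.3, allowing an arbitrary function in place of $D$.

### 4.1 Energies and envelopes

**Definition 4.1 (Energy).** A function $\mathcal E:\Omega\times\Omega\to\mathbb R$, differentiable in its second argument, is an *energy* for $\varphi$ if
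$$\tau\big(\Phi(x^+)-\Phi(x^\star)\big)\le\mathcal E(Z(x^\star),Z(x))-\mathcal E(Z(x^\star),Z(x^+))\tag{4.1}$$
for every admissible problem, every minimizer $x^\star\in\Omega$ of $\Phi$, and every step $x^+$ from a point $x\in\Omega$.

To test an energy we need at least some admissible data terms.

**Definition 4.2 (Nondegeneracy).** The potential is *nondegenerate* if for every $\bar x\in\Omega$ there is $q\in\mathcal C^2(\Omega)$ such that $\nabla^2q(\bar x)\succ0$ and $(q,0,\tau)$ is admissible for some $\tau$.

This holds whenever $D$ is convex in its second argument. Indeed, for $q=D(\bar x\parallel\cdot)$ and $\tau=1$, the function $\psi$ is affine and $Z\equiv\bar x$. This case includes the Fermi–Dirac entropy, the entropy on a simplex and the von Neumann entropy.

It also holds for every $\nu$-self-concordant barrier [15, chapter 5], such as the Burg entropy and $-\log\det$. Take $q=\varphi$ and $\tau=1/(1+2\sqrt\nu)$. The step $Z(x)-x$ has local norm at most $\tau\sqrt\nu<1$, and (2.3) gives $\nabla^2\psi\succeq(1-2\tau\sqrt\nu-\tau)V=0$.

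We call *left envelope* a function of the form
$$f(x)=\min_{w\in\Omega}\{h(w)+D(w\parallel x)\},\tag{4.2}$$
where $h$ is proper, lsc and convex, and the minimum is finite and attained for every $x\in\Omega$. For such an $f$ we have $\psi=(h+\varphi)^*$ on $\Omega^*$. This function is convex, and it is differentiable because $h+\varphi$ is essentially strictly convex [16, theorem 26.3]. Consequently $Z(x)$ is the minimizer in (4.2), and
$$\nabla\varphi(x)-\nabla\varphi(Z(x))\in\partial h(Z(x)).\tag{4.3}$$

### 4.2 Technical lemmas

**Lemma 4.3 (Separate convexity).** *If $D$ is an energy, then $D(u\parallel\cdot)$ is convex on $\Omega$ for every $u\in\Omega$.*

*Proof.* Fix distinct $u,x\in\Omega$ and a vector $p$ with $\langle p,x-u\rangle>0$. Let $K\subset\Omega$ be a compact convex set containing $u$ and $x$ in its interior. Take
$$f=0,\qquad g=\iota_K+\varepsilon\max\{\langle p,\cdot-u\rangle,0\}.$$
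Then $Z$ is the identity and $u$ is a minimizer. A step $x_\varepsilon$ from $x$ exists by compactness. It satisfies $D(x\parallel x_\varepsilon)\le\varepsilon\langle p,x-u\rangle$, so $x_\varepsilon\to x$ as $\varepsilon\to0$. For small $\varepsilon$, (2.5) therefore reads $x-x_\varepsilon=\varepsilon V(x_\varepsilon)p$.

A Taylor expansion at $x_\varepsilon$, together with (2.1), gives
$$D(u\parallel x)-D(u\parallel x_\varepsilon)=\varepsilon\langle p,x_\varepsilon-u\rangle+\frac{\varepsilon^2}2\,p^\top\Lambda(x,u)p+o(\varepsilon^2).$$
The first term on the right is $\Phi(x_\varepsilon)-\Phi(u)$, so (4.1) forces $p^\top\Lambda(x,u)p\ge0$. This holds for $p$ in an open half-space, hence for all $p$. We conclude by (2.1). ∎

**Lemma 4.4 (Locally affine data terms).** *Let $\varphi$ be nondegenerate and $\bar x\in\Omega$. There is a nonempty open set $U\subset\mathbb R^n$ with the following property. For each $c\in U$ there is a function $f_c$, affine near $\bar x$ with gradient $c$, such that $(tf_c,0,1)$ is admissible for all small $t>0$.*

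*Proof.* Let $q$ be as in definition 4.2, and let $B\subset\Omega$ be a closed ball centered at $\bar x$. Set $\ell_c(x)=q(\bar x)+\langle c,x-\bar x\rangle$. For $c=\nabla q(\bar x)$, the convex function $q-\ell_c$ is positive except at $\bar x$. Hence there are $\mu>0$ and an open neighborhood $U$ of $\nabla q(\bar x)$ such that $q-\ell_c\ge2\mu$ on $\partial B$ for all $c\in U$. Since $q-\ell_c$ is convex and vanishes at $\bar x$, the same bound holds outside $B$.

Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,\mu/2]$ and $\chi'=1$ on $[\mu,\infty)$, and set
$$f_c=\ell_c+\chi(q-\ell_c).$$
This function is convex and $\mathcal C^2$. It equals $\ell_c$ near $\bar x$, and it differs from $q$ by a constant outside $B$.

For small $t$, we need two pointwise conditions on $tf_c$, namely $\nabla^2\psi\succeq0$ and $Z(x)\in\Omega$. Outside $B$ they follow from the admissibility of $q$ and the convexity of $\Omega$. On $B$ they follow from compactness. ∎

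The next lemma tests an energy on problems where $f$ and $g$ almost cancel. The iterates then move slowly, while $z^{(k)}$ stays at a fixed distance from $x^{(k)}$.

**Lemma 4.5 (First variation).** *Let $\mathcal E$ be an energy. Let $(f,0,1)$ be admissible with $f$ affine near $\bar x$, set $z=Z(\bar x)$, and suppose that $\Lambda(\bar x,z)\succ0$. Then for every $u\neq\bar x$ close enough to $\bar x$, there is $\lambda\ge1$ such that*
$$\nabla_2\mathcal E(Z(u),z)=\lambda H(\bar x)(\bar x-u).$$

*Proof.* Let $c=\nabla f(\bar x)=H(\bar x)(\bar x-z)$. By (2.3), $Z'(\bar x)=\Lambda(\bar x,z)H(\bar x)$ is invertible. By (2.1), there is a closed ball $B\subset\Omega$ centered at $\bar x$ on which $f$ is affine and on which $D(z'\parallel\cdot)$ is convex for all $z'$ near $z$.

Fix $u\in B\setminus\{\bar x\}$ and $p$ with $\langle p,\bar x-u\rangle>0$, and set
$$g=\iota_B-\langle c,\cdot\rangle+\varepsilon\max\{\langle p,\cdot-u\rangle,0\}.$$
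Then $u$ minimizes $\Phi=f+g$, and $\Phi(\bar x)-\Phi(u)=\varepsilon\langle p,\bar x-u\rangle$.

For small $\varepsilon>0$, the inverse function theorem provides $x\in\Omega$ with $Z(x)=z+\varepsilon V(\bar x)p$. The gradient of $g+D(Z(x)\parallel\cdot)$ at $\bar x$ is
$$(-c+\varepsilon p)+(c-\varepsilon p)=0.$$
By convexity on $B$, the point $\bar x$ is a step from $x$. Inequality (4.1) becomes
$$\varepsilon\langle p,\bar x-u\rangle\le\mathcal E\big(Z(u),z+\varepsilon V(\bar x)p\big)-\mathcal E(Z(u),z).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. The vector $V(\bar x)\nabla_2\mathcal E(Z(u),z)-(\bar x-u)$ then has a nonnegative inner product with every $p$ such that $\langle p,\bar x-u\rangle>0$. It is therefore a nonnegative multiple of $\bar x-u$. ∎

**Lemma 4.6 (Affine inverse Hessians).** *If $V$ is affine on $\Omega$, then $\varphi$ is Poisson–Gaussian.*

*Proof.* After an affine change of variables, $0\in\Omega$ and $V(x)=I+M(x)$, where $M$ is linear with symmetric values. At $x=0$, identity (2.2) gives
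$$M(a)b=M(b)a.\tag{4.4}$$
At a general point it then gives $M(M(x)a)b=M(M(x)b)a$. Applying (4.4) twice on each side turns this into $M(b)M(a)x=M(a)M(b)x$.

The symmetric matrices $M(a)$ thus commute, so they are all diagonal in some orthonormal basis $(e_i)$. For $i\ne j$, the vector $M(e_j)e_i=M(e_i)e_j$ lies in $\mathbb Re_i\cap\mathbb Re_j=\{0\}$. Hence $V(x)=\operatorname{diag}(1+\lambda_ix_i)$ in this basis.

It follows that $\Omega$ is contained in $\Omega_0=\{x:1+\lambda_ix_i>0\text{ for all }i\}$. On $\Omega$, the potential equals $\sum_i\theta_i(x_i)$ plus an affine function, where $\theta_i''(t)=1/(1+\lambda_it)$. This expression is smooth on $\Omega_0$, so essential smoothness forces $\Omega=\Omega_0$. If $\lambda_i=0$, then $\theta_i$ is quadratic. Otherwise $\theta_i$ is the negative entropy of $(1+\lambda_it)/\lambda_i^2$, up to an affine function. ∎

### 4.3 The rigidity theorem

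**Theorem 4.7.** *Let $n\ge2$, and let $\varphi$ satisfy assumption 2.1. The following statements are equivalent.*

- *(i) The divergence $D_\varphi$ is an energy.*
- *(ii) The potential $\varphi$ is nondegenerate and admits an energy.*
- *(iii) The functions $f$ for which $(f,0,1)$ is admissible are exactly the left envelopes.*
- *(iv) The map $x\mapsto[\nabla^2\varphi(x)]^{-1}$ is affine.*
- *(v) The potential $\varphi$ is Poisson–Gaussian.*

*Proof.* The implication (iv) ⇒ (v) is lemma 4.6, and (v) ⇒ (i) is proposition 3.3. The implication (i) ⇒ (ii) follows from lemma 4.3 and the remark after definition 4.2.

*(ii) ⇒ (iv).* Let $\mathcal E$ be an energy. Fix $\bar x\in\Omega$, take $U$ from lemma 4.4, and let $c\in U$. For small $t>0$ consider $f=tf_c$. Near $\bar x$ we have $Z(x)=x-tV(x)c$. Set
$$z=Z(\bar x),\qquad G=V(\bar x)H(z).$$
For small $t$ we have $\Lambda(\bar x,z)\succ0$, so $Z$ is a local diffeomorphism at $\bar x$.

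Let $u\ne\bar x$ be close to $\bar x$. We apply lemma 4.5 twice: to $f$ at the point $\bar x$, and to the zero function at the point $z$ with the nearby point $Z(u)$. This gives $\lambda,\lambda'\ge1$ such that
$$\lambda H(\bar x)(\bar x-u)=\nabla_2\mathcal E(Z(u),z)=\lambda'H(z)(z-Z(u)).$$
The unknown function $\mathcal E$ drops out. For every $v\in\mathbb R^n$ and all small $s\in\mathbb R$, we obtain
$$G\big(Z(\bar x+sv)-Z(\bar x)\big)\in\mathbb Rv.\tag{4.5}$$

We first differentiate (4.5) twice at $s=0$. This gives $G\,V''(\bar x)[v,v]\,c\in\mathbb Rv$. As $t\to0$ we have $G\to I$, so $V''(\bar x)[v,v]\,c\in\mathbb Rv$. Since $U$ spans $\mathbb R^n$,
$$\operatorname{rank}V''(\bar x)[v,v]\le1\qquad(v\in\mathbb R^n).\tag{4.6}$$

We now differentiate (4.5) once. Every vector is an eigenvector of $GZ'(\bar x)$, so this matrix is a multiple of the identity. Since $Z'(\bar x)=\Lambda(\bar x,z)H(\bar x)$, the matrix $\Lambda(\bar x,z)$ is a multiple of $V(z)$. Write $z=\bar x+tv$ with $v=-V(\bar x)c$. Then
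$$V(z)-\Lambda(\bar x,z)=\frac{t^2}2V''(\bar x)[v,v]+o(t^2)\tag{4.7}$$
is also a multiple of $V(z)$. Dividing by $t^2$ and letting $t\to0$ shows that $V''(\bar x)[v,v]$ is a multiple of $V(\bar x)$.

The matrix $V(\bar x)$ has rank $n\ge2$, so (4.6) forces this multiple to be zero. The quadratic map $v\mapsto V''(\bar x)[v,v]$ thus vanishes on the open set $-V(\bar x)U$, and hence everywhere. Since $\bar x$ is arbitrary, $V$ is affine.

*(v) ⇒ (iii).* The divergence is jointly convex, so every left envelope is convex. By the discussion following (4.2), it is then admissible.

Conversely, let $(f,0,1)$ be admissible and set
$$h(w)=\sup_{x\in\Omega}\big\{f(x)-D(w\parallel x)+D(w\parallel Z(x))\big\}.$$
Each term is affine in $w$, so $h$ is an lsc convex function on $\mathbb R^n$. Taking $x=u$ in the supremum shows that $h(w)+D(w\parallel u)\ge f(u)$ for all $u,w\in\Omega$. By (3.4), equality holds at $w=Z(u)$. Hence $f$ is the left envelope of $h$.

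*(iii) ⇒ (iv).* Taking $h=\iota_{\{u\}}$ shows that $D(u\parallel\cdot)$ is convex, so $\varphi$ is nondegenerate.

Let $x,z\in\Omega$. Take $h=\langle a,\cdot\rangle+\iota_K$, where $a=\nabla\varphi(x)-\nabla\varphi(z)$ and $K\subset\Omega$ is a closed ball centered at $z$. The envelope of $h$ satisfies $\psi(\eta)=\varphi^*(\eta-a)$ for $\eta$ near $\nabla\varphi(x)$. At that point, $Z(x)=z$ and $\nabla^2\psi=V(z)$. The envelope is convex by (iii), so (2.3) gives
$$V(z)\preceq\Lambda(x,z).\tag{4.8}$$

Now take $\bar x$, $f=tf_c$ and $z=Z(\bar x)$ as in the proof of (ii) ⇒ (iv), and write $\Lambda=\Lambda(\bar x,z)\succ0$. By (iii), $f$ is the left envelope of some convex $h$. Apply the monotonicity of $\partial h$ to (4.3) at the points $\bar x$ and $\bar x+sV(\bar x)b$, divide by $s^2$, and let $s\to0$. We get
$$\langle b-H(z)\Lambda b,\Lambda b\rangle\ge0\qquad(b\in\mathbb R^n),$$
that is, $\Lambda\preceq V(z)$. With (4.8), the left-hand side of (4.7) vanishes. As before, $V''(\bar x)=0$. ∎

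The last argument explains why the class is so small. Convexity of all left envelopes requires $V$ to be concave, which is the criterion of Bauschke and Borwein [4] for joint convexity of $D$. The converse representation requires the opposite inequality. The hypothesis $n\ge2$ was used only in (ii) ⇒ (iv).

## 5. Failure of convergence with the von Neumann entropy

Theorem 4.7 rules out an inequality. We now show that convergence itself can fail, for the matrix analogue of the potential used in [13]:
$$\varphi(X)=\operatorname{tr}(X\log X-X),\qquad\varphi^*(Y)=\operatorname{tr}e^Y,$$
on real symmetric $2\times2$ matrices. Here $\Omega$ is the positive definite cone.

### 5.1 Construction of the objective

Let $S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and let $\mathbb B$ be the open unit disc. Every $X\in\Omega$ is uniquely of the form $t\rho(x)$, with $t>0$, $x\in\mathbb B$ and
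$$\rho(x)=\tfrac12(I+x_1S_1+x_2S_2).$$
The function $\beta(x)=\operatorname{tr}\rho(x)\log\rho(x)\le0$ is a Legendre potential on the disc, with
$$\beta^*(\eta)=\log(2\cosh\|\eta\|),\qquad\nabla\beta(x)=\operatorname{artanh}(\|x\|)\,\frac{x}{\|x\|}.$$
If $Y=\eta_0I+\eta_1S_1+\eta_2S_2$, then $e^Y=t\rho(x)$ with
$$\log t=\eta_0+\beta^*(\eta),\qquad x=\nabla\beta^*(\eta).\tag{5.1}$$

Let $N$ be large and $\delta=N^{-3}$. Let $\chi$ be a smooth convex function with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[\delta,\infty)$. On $\mathbb B$ define
$$a(z)=2\delta-N(1-z_1)-\tfrac12\beta(z),\qquad\omega(z)=\beta(z)+z_2+\chi(a(z)).$$
With $\sigma=\chi'(a(z))\in[0,1]$, we have
$$\nabla\omega=\Big(1-\frac\sigma2\Big)\nabla\beta+\sigma Ne_1+e_2,\qquad\nabla^2\omega\succeq\frac12\nabla^2\beta.\tag{5.2}$$
So $\omega$ is a Legendre function on the disc, and $\omega^*$ is smooth on $\mathbb R^2$. We set
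$$f=(\beta^*-\omega^*)\circ\nabla\beta,\qquad P(t\rho(x))=te^{-f(x)},\qquad F(X)=\operatorname{tr}X-\log P(X).$$

The perturbation $\chi\circ a$ is supported in a small cap around $e_1$, and it makes $\omega-\beta$ nonconvex. The following lemma says that $f$ nevertheless remains convex, and even exp-concave.

**Lemma 5.1.** *For $N$ large enough, $e^{-f}$ is concave on $\mathbb B$.*

The proof is given in appendix A. We fix such an $N$.

### 5.2 Behavior of the iterates

**Theorem 5.2.** *The function $P$ is smooth, positive, concave and homogeneous of degree one on $\Omega$. The problem $(F,0,1)$ is admissible for the von Neumann entropy, $F$ has bounded sublevel sets, and $\min F=0$. For a nonempty open set of initial points, R-BPG converges to a rank-one matrix $\bar X$ with*
$$\lim_{k\to\infty}F(X^{(k)})\ge F(\bar X)>1.$$

*Proof.* In the linear coordinates $(t,tx)$, the function $P$ is the perspective of $e^{-f}$. It is concave by lemma 5.1, so $F$ is convex. Since $F(t\rho(x))=t-\log t+f(x)$, (5.1) gives
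$$\varphi^*(Y)-F(e^Y)=\eta_0+\omega^*(\eta).$$
This function of $Y$ is convex, and its gradient is $\rho(\nabla\omega^*(\eta))\in\Omega$. Hence the problem is admissible with $L=1$. As $g=0$, the step from $t\rho(x)$ is $\rho(x^+)$, where
$$\nabla\omega(x^+)=\nabla\beta(x).\tag{5.3}$$

We next bound $f$. Write $\eta=\nabla\beta(x)$. The inequality $\omega(z)\ge\beta(z)+z_2$ and the Fenchel inequality give
$$\beta^*(\eta)-\beta^*(\eta-e_2)\le f(x)\le x_2+\chi(a(x)).\tag{5.4}$$
The lower bound is at least $-1$ because $\beta^*$ is $1$-Lipschitz. It tends to $\theta_2$ when $x$ tends to a unit vector $\theta$. The upper bound tends to $-1$ as $x\to-e_2$. Therefore $F$ has bounded sublevel sets, $\min F=0$, and
$$F(\rho(\theta))\ge1+\theta_2\qquad(\|\theta\|=1).\tag{5.5}$$

Finally, we solve the recursion (5.3) near $e_1$. On the cap $C=\{z\in\mathbb B:z_1>1-\delta/N\}$ we have $a\ge\delta$. By (5.2),
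$$\nabla\omega=\tfrac12(\nabla\beta+\bar\eta)\quad\text{on }C,\qquad\text{where }\bar\eta=2(Ne_1+e_2).$$
Choose a closed arc of unit vectors $\theta$ with $\theta_1>1-\delta/N$ and $\theta_2>0$. As $r\to\infty$, $\nabla\beta^*(\bar\eta+r\theta)\to\theta$ uniformly on this arc. So there is $r_0$ such that, for every $r>r_0$ and every $\theta$ in the arc, all the points
$$x^{(k)}=\nabla\beta^*(\bar\eta+2^kr\theta),\qquad k\ge0,$$
belong to $C$. They satisfy
$$\nabla\omega(x^{(k+1)})=\bar\eta+2^kr\theta=\nabla\beta(x^{(k)}),$$
which is (5.3). The run started at $t\rho(x^{(0)})$ is thus $X^{(k)}=\rho(x^{(k)})$ for $k\ge1$, and it converges to $\bar X=\rho(\theta)$. The conclusion follows from (5.5) and the lower semicontinuity of $F$. As $t$, $r$ and $\theta$ vary, the initial points cover a nonempty open set. ∎

For $W\in\Omega$, the function $D(W\parallel\cdot)$ has the unique minimizer $W$, and it tends to $+\infty$ at the boundary of the cone and at infinity. The example therefore satisfies assumptions 4.1–4.3 of [13].

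The objective $F$ has the form treated in corollary 3.5, with $\mathcal L=\log P$ and with the trace in place of $\langle s,\cdot\rangle$. The step size is again one. That corollary thus has no analogue for $2\times2$ matrices.

## 6. Conclusion and discussions

The energy inequality behind the regularized multiplicative updates does not depend on the Poisson likelihood. It holds for every convex mirror-smooth data term, and in dimension at least two it singles out the entropy and the quadratic among all smooth Legendre potentials. Outside this class, R-BPG can fail to converge even when the divergence is jointly convex.

Our results do not classify the potentials for which R-BPG converges. Theorem 4.7 excludes energies that are functions of $z^\star$ and $z^{(k)}$ alone. It does not exclude energies adapted to the problem, for instance through $\nabla f(x^\star)$, and these may give rates for separable potentials such as the Fermi–Dirac entropy. The counterexample uses the step size $\tau=1/L$, as the multiplicative updates do, and we have not settled the von Neumann case for smaller steps.

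## Appendix A. Proof of lemma 5.1

In this appendix, $V$ and $\Lambda$ refer to the potential $\beta$. Fix $x\in\mathbb B$ and set
$$\eta=\nabla\beta(x),\qquad z=\nabla\omega^*(\eta),\qquad y=z-x.$$
We must show that $\nabla^2f(x)\succeq\nabla f(x)\nabla f(x)^\top$.

**Case $a(z)<0$.** Near $\eta$ we have $\omega^*=\beta^*(\cdot-e_2)$. Hence, near $x$,
$$e^{-f}=\operatorname{tr}\exp(\log\rho-S_2).$$
Lieb's theorem [12, theorem 6] states that $X\mapsto\operatorname{tr}\exp(K+\log X)$ is concave on positive definite matrices for every Hermitian $K$. This settles the first case.

**Case $a(z)\ge0$.** Apply lemma 2.3 with $\psi=\omega^*$. We have $V(x)\nabla f(x)=-y$, and $\nabla^2\omega^*(\eta)\preceq2V(z)$ by (5.2). Therefore
$$V(x)\big(\nabla^2f-\nabla f\nabla f^\top\big)V(x)\succeq Q:=\Lambda(x,z)-2V(z)-yy^\top.$$
We show that $Q\succ0$ for large $N$. All asymptotics below are as $N\to\infty$, uniformly over the points $z$ with $a(z)\ge0$.

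*Position of $z$.* The quantity $-\beta(z)$ is the binary entropy of $(1-\|z\|)/2$. It is at most $C_0(1-z_1)^{3/4}$ for an absolute constant $C_0$. The condition $a(z)\ge0$ then gives
$$N(1-z_1)\le2N^{-3}+\tfrac12C_0(1-z_1)^{3/4}.$$
Hence $1-z_1=\mathcal O(N^{-4})$, and consequently $1-\|z\|=\mathcal O(N^{-4})$ and $z_2=\mathcal O(N^{-2})$. In particular $T=\operatorname{artanh}\|z\|\to\infty$.

*Position of $x$.* Let $\hat z=z/\|z\|$, $\hat z^\perp=(-\hat z_2,\hat z_1)$ and $R=\|\eta\|$. By (5.2), $\eta=(1-\sigma/2)T\hat z+\sigma Ne_1+e_2$. Thus
$$\langle\eta,\hat z^\perp\rangle=1+o(1),\qquad\langle\eta,\hat z\rangle\ge T/2-1,\qquad R\le T+N+1.$$
So $R\to\infty$, and the angle $\alpha$ between $x$ and $z$ is acute with $R\sin\alpha=1+o(1)$.

The number $1-\|z\|^2$ is both $\mathcal O(N^{-4})$ and at most $4e^{-2T}$, so it is $o(R^{-2})$. With $r=\|x\|=\tanh R$, the number $m=1-r^2=\cosh^{-2}R$ is $o(R^{-4})$.

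*Entries of $Q$.* We now use an orthonormal basis whose first vector is $x/r$. In this basis,
$$y_1=\|z\|\cos\alpha-r=-\frac{1+o(1)}{2R^2},\qquad|y_2|=\|z\|\sin\alpha=\frac{1+o(1)}R.$$
The matrix $V(x)$ has radial eigenvalue $m$ and tangential eigenvalue $r/R$. Differentiating it in the direction $y$, with $dR/dr=1/m$, gives the entries of $\Lambda(x,z)$:
$$\Lambda_{11}=m-2ry_1=\frac{1+o(1)}{R^2},\qquad\Lambda_{12}=\Big(m-\frac rR\Big)\frac{y_2}r=\mathcal O(R^{-2}),$$
$$\Lambda_{22}=\frac rR+\Big(\frac1R-\frac r{R^2m}\Big)y_1=\frac{1+o(1)}{2R^4m}\to\infty.$$

The matrix $V(z)$ has eigenvalues $1-\|z\|^2$ and $\|z\|/T$, in the directions $\hat z$ and $\hat z^\perp$. Hence
$$V(z)_{11}\le1-\|z\|^2+\frac{\sin^2\alpha}T=o(R^{-2}),\qquad V(z)_{22}=o(1).$$
Positive semidefiniteness then gives $V(z)_{12}=o(R^{-1})$. The entries of $yy^\top$ satisfy the same three bounds.

Altogether,
$$Q_{11}=(1+o(1))R^{-2},\qquad Q_{12}=o(R^{-1}),\qquad Q_{22}\to\infty.$$
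Thus $Q\succ0$ for $N$ large enough. ∎
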